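\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Limiting Spectral Laws for Aperiodic Products\\
of Finitely Many Rectangular Gaussian Matrices}

\bigskip
{\small
\noindent{\bf Abstract.} Finitely many independent complex Gaussian
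rectangular matrices of comparable dimensions are drawn once, and are
then multiplied in the order given by a deterministic sequence. The
sequence is recurrent and not eventually periodic, and each of its
blocks $u$ has at most $\exp(C|u|^\kappa)$ return words, where
$\kappa<1$. All Sturmian sequences and all aperiodic primitive
substitution sequences qualify. We prove that the empirical
distributions of the scaled eigenvalue moduli and singular values
converge in probability to the radial law found by Qi and Zhao for
independent factors, and that the mean distribution of the scaled
eigenvalues converges to their planar law. The length of the product
may diverge at any rate relative to the dimension. As a consequence
we compute the limiting Lyapunov spectrum. In particular, two square
Ginibre matrices multiplied in Fibonacci order obey Newman's triangle
law.

\medskip
\noindent{\bf Keywords:} Empirical spectral distribution, Product of
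rectangular matrices, Lyapunov exponents, Aperiodic sequence, Return
words

\medskip
\noindent{\bf AMS 2020 Subject Classification:} 60B20, 37H15, 37B10
}

\section{Introduction}

Long products of large random matrices are well understood when the
factors are independent. Newman~\cite{New} computed the Lyapunov
exponents of Gaussian products and found that their exponentials
follow a triangle law in high dimension. Isopi and Newman~\cite{IN}
treated other entry distributions, and Hanin and Paouris~\cite{HP}
and Hanin and Jiang~\cite{HJ} let the length and the dimension grow
together. For eigenvalues, Jiang and Qi~\cite{JQ} dealt with any
number of square complex Ginibre factors, and Adhikari {\it et
al.}~\cite{ARRS} and Zeng~\cite{Zeng} with a fixed number of
rectangular ones. Qi and Zhao~\cite{QZ} described all the limits for
any number of rectangular factors. Their proof uses the joint density
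of the eigenvalues, and hence independence. Their answer involves
only the list of dimensions through which the product passes.

This suggests that the law should survive when a few matrices are
used over and over. Products of bounded length support the idea.
Dubach and Peled~\cite{DP} showed that a fixed word in square Ginibre
matrices has the same limiting singular values as an independent
product, and Han~\cite{Han} proved convergence of the eigenvalue
distribution for fixed polynomials in Ginibre matrices. Growing
powers of one matrix are studied by Seleznova and
D\"ornemann~\cite{SD}. If the dimension is sent to infinity before
the length, one reaches the operator-algebraic Lyapunov exponents of
Kargin~\cite{Kar} and of Bowen, Hayes and Lin~\cite{BHL}.

For a word that is long compared with the dimension $n$, results on
fixed words give, through subadditivity, only upper bounds on the
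growth of volumes. Lower bounds are the difficult part. The whole
product is a function of $O(n^2)$ random variables, and a
deterministic order of the factors brings in no new randomness. Even
for $2\times2$ matrices, positivity of Lyapunov exponents over
deterministic dynamics is a delicate matter; see Herman~\cite{Her}
and Goldstein and Schlag~\cite{GS}.

Here we prove the sharp lower bound, for complex Gaussian matrices of
comparable dimensions, along every recurrent aperiodic sequence that
satisfies a stretched exponential bound on the number of return
words. This class includes the Fibonacci, Thue--Morse and
Rudin--Shapiro sequences. The radial law of \cite{QZ} then holds with
no relation between length and dimension, and the Lyapunov spectrum
has an explicit limit. To our knowledge this is new already for two
square matrices in Fibonacci order.

The proof has three parts. First, we change the product by a matrix
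of small rank at the occurrences of one long block, in such a way
that the changed product preserves a cone of subspaces. Second, we
show that this change, although it depends on a long context, can be
simulated by a change of small rank in the individual matrices.
Third, a dimension-free inequality for Gaussian matrices removes the
change at small cost.

Several ideas are borrowed. Bounding Lyapunov exponents below by
subharmonicity is due to Herman~\cite{Her}. The cone argument is of
the same kind as the avalanche principle of \cite{GS}.
Lemma~\ref{plank}(a) is a subspace form of Ball's complex plank
theorem~\cite{Ball}, with a worse constant, proved by an extremal
argument in the manner of Ortega-Moreno~\cite{OM}. The second part
uses polynomial fingerprints of words~\cite{KR}, computation in the
limit of a small parameter~\cite{Bini}, and the standard
linearization of rational formulas~\cite{HW}.

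Section~\ref{main} contains the model, the theorems and three
examples. Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

Fix a finite strongly connected directed graph; loops and multiple
edges are allowed. Its edges form the alphabet $\cA$, and the letter
$a$ goes from the vertex $a^-$ to the vertex $a^+$. Each vertex $i$
has a dimension $d(i)\ge n$, depending on $n$, and $d(o)=n$ for a
distinguished vertex $o$. We assume that
\[
\alpha_a:=\lim_{n\to\infty}\frac{n}{d(a^-)}\in(0,1]
\quad\mbox{exists for each }a\in\cA .
\]
Let $X_a$, $a\in\cA$, be independent $d(a^-)\times d(a^+)$ matrices
whose entries are independent standard complex Gaussian variables
divided by $\sqrt{d(a^-)}$. For a path $w=w_1\cdots w_m$, of length
$|w|=m$, put
\[
X_w=X_{w_1}X_{w_2}\cdots X_{w_m}.
\]
Thus the same matrix is used at every occurrence of a letter.

The order of the letters comes from a fixed infinite path
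$\omega=\omega_1\omega_2\cdots$. A {\it block} of $\omega$ is a
finite string of consecutive letters. A {\it return word} of a block
$u$ is the part of $\omega$ from the start of one occurrence of $u$
up to, but not including, the start of the next. Our assumption is
the following.

\medskip
\noindent{\bf (R)} {\it The sequence $\omega$ is not eventually
periodic, and each of its blocks occurs infinitely often. There are
$C<\infty$ and $\kappa<1$ such that every block $u$ has at most
$\exp(C|u|^\kappa)$ return words.}
\medskip

Fix an integer $b\ge0$. A path from $o$ to $o$ is {\it admissible} if
it becomes a block of $\omega$ after at most $b$ letters are removed
from each end. For each $n$ let $w=w^{(n)}$ be an admissible path, of
length $m=m_n$. The $n\times n$ matrix $X_w$ has eigenvalues
$z_j=|z_j|e^{i\Theta_j}$ and singular values $s_j$, both listed in
order of decreasing modulus. Define
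\[
\nu_n=\frac1n\sum_{j=1}^n\delta_{|z_j|^{1/m}},\qquad
\nu_n^s=\frac1n\sum_{j=1}^n\delta_{s_j^{1/m}},\qquad
\hat\mu_n=\frac1n\sum_{j=1}^n\delta_{|z_j|^{1/m}e^{i\Theta_j}} .
\]
With $n_j=d(w_j^-)$, let
\[
F_n(x)=\prod_{j=1}^{m}\Big(1-\frac n{n_j}(1-x)\Big)^{1/(2m)},
\qquad 0<x\le1 .
\]
These are the measure $\hat\mu_n$ and the function $F_n$ of
\cite{QZ} for the choice $\gamma_n=2m_n$. Any limit $F$ of $F_n$ is
smooth and strictly increasing. We write $F^*$ for its inverse and
$f^*$ for the derivative of $F^*$.

\begin{theorem}\label{esd}
Assume {\rm(R)}. Let $m_n\to\infty$ at any rate, and suppose that
$F_n\to F$ on $(0,1]$. Then $\nu_n$ and $\nu_n^s$ converge weakly, in
probability, to the law on $[F(0+),1]$ with distribution function
$F^*$. Moreover, $\E\hat\mu_n$ converges weakly to the measure with
density
\[
\frac{f^*(|z|)}{2\pi|z|}\,I\big(F(0+)\le|z|\le1\big).
\]
\end{theorem}

Since $m_n$ is arbitrary, the length can also be sent to infinity
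first. Let $\pi$ be an ergodic shift-invariant probability measure on
the orbit closure of $\omega$, and let $\pi_a$ be the probability of
the letter $a$. For fixed matrices and $k\le n$, Kingman's theorem
gives the Lyapunov exponents
\[
\lambda_k=\lim_{m\to\infty}\frac1m\ln s_k(X_{y_1\cdots y_m})
\quad\mbox{for $\pi$-almost every }y .
\]
They are random only through the matrices $X_a$.

\begin{theorem}\label{lyap}
Assume {\rm(R)}. For every such $\pi$ and every $t\in(0,1)$,
\[
\lambda_{\lceil tn\rceil}\longrightarrow
\frac12\sum_{a\in\cA}\pi_a\ln(1-\alpha_at)
\quad\mbox{in probability as }n\to\infty .
\]
\end{theorem}

\begin{rem}\rm
The arguments $\Theta_j$ are shown to be uniform only in the mean. We
do not prove that $\hat\mu_n$ itself converges in probability. Nor do
we treat all sequences of zero entropy: the bound on return words is
needed in order to apply Lemma~\ref{cone}.
\end{rem}

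\begin{exm}\rm
Condition (R) holds, with a bounded number of return words, for all
Sturmian sequences~\cite{Vui}, for codings of regular interval
exchanges~\cite{BPS}, and for aperiodic linearly recurrent sequences,
which include the aperiodic primitive substitutive
sequences~\cite{DHS}. Take a graph with one vertex, so that the $X_a$
are $n\times n$ Ginibre matrices. Then $F(x)=\sqrt x$. The mean
measure $\E\hat\mu_n$ tends to the uniform law on the unit disk, and
the empirical law of the numbers $e^{\lambda_k}$ tends to the
triangle law, with density $2x$ on $[0,1]$.
\end{exm}

\begin{exm}\rm
Let $\omega$ satisfy (R) and consist of loops at a vertex of
dimension $N\sim n/\alpha$, where $\alpha<1$. Join this vertex to $o$
by one edge in each direction, to be used for the first and the last
factor. Then $F(x)=(1-\alpha(1-x))^{1/2}$, and $\E\hat\mu_n$ tends to
the uniform law on the ring $\sqrt{1-\alpha}\le|z|\le1$. This is the
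ring of \cite[Example~2]{QZ}, and four matrices suffice to produce
it.
\end{exm}

\begin{exm}\rm
Let $n_j=n$ if the fractional part of $j^2\sqrt2$ is less than $1/2$,
and $n_j=2n$ otherwise. Use one matrix for each of the four shapes
$n_j\times n_{j+1}$. The dimensions $n_j,\dots,n_{j+L}$ are
determined by the cell containing $(j^2\sqrt2,2j\sqrt2)\bmod1$ in the
partition of the unit square by the lines
$x+iy+i^2\sqrt2\in\frac12\mathbb Z$, $0\le i\le L$. There are
polynomially many cells. Their vertices have coordinates of
polynomial height in $\mathbb Q(\sqrt2)$, so each cell contains a
disk of radius $L^{-C}$. By Weyl's inequality that disk is visited
within any $L^{C'}$ consecutive steps. Hence a block has polynomially
many return words, and (R) holds. Here $F(x)=(x(1+x)/2)^{1/4}$.
\end{exm}

\section{Proofs}\label{proofs}

For a matrix $M$, square in the second formula, write
\[
\Phi_k(M)=\sum_{j\le k}\ln s_j(M),\qquad
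\Psi_k(M)=\sum_{j\le k}\ln|z_j(M)| .
\]
These are the logarithms of the norm and of the spectral radius of
$\wedge^kM$. Hence $\Psi_k\le\Phi_k$ and
$\Phi_k(MM')\le\Phi_k(M)+\Phi_k(M')$. For a path $u$ put
\[
\varphi_u(t)=\frac12\sum_{j=1}^{|u|}\int_0^t\ln(1-\alpha_{u_j}x)\,dx .
\]
This is additive under concatenation, and
$\varphi_u''\le-\alpha_*|u|/2$, where $\alpha_*=\min_a\alpha_a$. We
use the standard facts that $\max_a\|X_a\|$ is bounded in $L^2$, and
is at most a constant $C_1\ge1$ with probability tending to one.

The first lemma concerns paths of bounded length. Its moment
comparison is that of \cite{DP}, and its evaluation of volumes is
that of \cite{New}.

\begin{lemma}\label{short}
There is $C_0$, depending only on $\alpha_*$, with the following
property. Let $R/n\to\rho\in[0,1)$, and let $X_a'$ be $X_a$ with its
last $R$ rows and columns removed. For each fixed path $u$ and each
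$t<1-\rho$, with probability tending to one,
\begin{equation}\label{shorteq}
\big|\Phi_k(X'_u)-n\{\varphi_u(\rho+k/n)-\varphi_u(\rho)\}\big|
\le C_0n\quad\mbox{for all }k\le tn .
\end{equation}
\end{lemma}

\pf Let $Y$ be the product obtained from $X_u'$ by using an
independent copy at each position. Expand
$\E\operatorname{tr}(X_u'X_u'^*)^p$ by Wick's formula. Only
noncrossing pairings contribute at order $n$. Regard the factor in
position $j$ as a step from height $j-1$ to height $j$, and its
adjoint as the reverse step. In a noncrossing pairing there are
equally many up and down steps between two paired factors. So
position $j$ is always paired with position $j$, and these are
exactly the noncrossing pairings for $Y$. The same expansion shows
that the traces have bounded variance. Thus the singular values of
$X'_u$ and $Y$ have a common limiting distribution. Denote by $q(x)$
the common limit in probability of $s_{\lceil xn\rceil}$, which
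exists for almost every $x$.

Let $k=\lceil xn\rceil$ with $x<1-\rho$, and put
$f(x)=\varphi_u(\rho+x)-\varphi_u(\rho)$. The squared volume spanned
by any $k$ columns of $Y$ is distributed as a product of independent
variables
\[
\mathrm{Gamma}\big(d(u_j^-)-R-i+1\big)/d(u_j^-),
\qquad i\le k,\quad j\le|u| .
\]
Its logarithm is $2nf(x)+o(n)$ in probability, and its mean is
$e^{2nf(x)+o(n)}$. Now $\|\wedge^kY\|^2$ is at least one such squared
volume, and at most the sum of all of them, of which there are at
most $2^{\max_id(i)}$. By Markov's inequality,
\[
f(x)-o(1)\le\Phi_k(Y)/n\le f(x)+1/\alpha_*
\]
with probability tending to one. Since the norms are bounded, the
lower bound forces $q>0$ on $(0,1-\rho)$. Therefore, for both
products, $\Phi_k/n-\int_0^{k/n}\ln q$ tends to zero in probability,
uniformly in $k\le tn$. Take $C_0=1+1/\alpha_*$. \eop

The next lemma removes perturbations of small rank. It is essential
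that its constant does not depend on the rank. Let $\mathcal P_m$ be
the class of polynomials $p$ in the entries of a complex matrix such
that $\zeta\mapsto p(Y+\zeta B)$ has degree at most $m$ whenever
$\rank B=1$. Splitting a general $B$ into matrices of rank one shows
that the degree is then at most $m\rank B$.

\begin{lemma}\label{compare}
There is an absolute constant $C_2$ with the following property. Let
$p\in\mathcal P_m$, and let $G$ have independent circular complex
Gaussian entries of variance $\sigma^2$. If $Y$ and $B$ are fixed,
$\rank B\le r$, and $r\ge1$ does not exceed either dimension, then
\begin{equation}\label{compeq}
\ln|p(Y+B)|\le\E\ln|p(Y+G)|
+mr\Big(C_2+\ln^+\frac{\|B\|}{\sigma\sqrt r}\Big).
\end{equation}
\end{lemma}

\pf Let $G_r$ be an $r\times r$ Gaussian matrix with entries of
variance $1/r$. Averaging over a scalar phase and using Jensen's
formula gives two facts.

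(i) $\ln|p(Y)|\le\E\ln|p(Y+Z)|$ for a centered Gaussian matrix $Z$
whose law is invariant under scalar phases.

(ii) $\E\ln|p(xG_r)|\le\E\ln|p(yG_r)|+mr\ln^+(x/y)$ for $x,y>0$.

Let $c_r\ge0$ be the smallest constant such that
\[
\ln|p(I)|\le\E\ln|p(G_r)|+mrc_r
\]
for all $m$ and all $p\in\mathcal P_m$ on $r\times r$ matrices. It is
finite. Indeed, by (i) we may delete the off-diagonal entries of
$G_r$. We then treat the diagonal entries $g$ one at a time, by
factoring $p$ and using
$\sup_z\{\ln|1-z|-\E\ln|g-z|\}<\infty$.

We first prove \eqref{compeq} with $c_r$ in place of $C_2$. By
translation and unitary invariance, assume that $Y=0$ and that $B$ is
diagonal and supported in the upper left $r\times r$ corner. Restrict
$p$ to that corner. By the maximum principle,
$|p(B)|\le|p(\|B\|U)|$ for some diagonal unitary $U$. The definition
of $c_r$, applied to $Z\mapsto p(\|B\|UZ)$, gives
\[
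\ln|p(B)|\le\E\ln|p(\|B\|G_r)|+mrc_r .
\]
Use (ii) to replace $\|B\|$ by $\sigma\sqrt r$, and (i) to restore
the entries outside the corner.

It remains to bound $c_r$. Write $G_r=W+iW'$ with independent GUE
matrices $W$ and $W'$. Write $W=V\operatorname{diag}(\mu)V^*$, where
$\mu_1\le\dots\le\mu_r$ and $V$ is Haar distributed and independent
of $\mu$. Fix $\theta\in(0,1)$, and let $q$ be the largest number of
the $\mu_i$ in a closed interval of length $\theta$. With
$\mu_i=\infty$ for $i>r$, set
\[
\mu_i^{(l)}=\min(\mu_i+\theta,\mu_{i+l}),\qquad 0\le l\le q .
\]
Then $\mu^{(0)}=\mu$, $\mu^{(q)}=\mu+\theta$, and
$\mu_i^{(l)}\le\mu_i^{(l+1)}\le\mu_{i+1}^{(l)}$. Any spectrum that
interlaces that of a Hermitian matrix in this way is obtained by
adding a positive semidefinite matrix of rank at most
one~\cite{Tho}. So there is a Hermitian $B_0(\mu)$ of rank at most
$q$ such that $\operatorname{diag}(\mu)+B_0$ has spectrum
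$\mu+\theta$. For $B=VB_0V^*$ we have
\[
G_r+B\overset d=G_r+\theta I,\qquad \rank B\le q,\qquad
\|B\|\le2\|W\|+1 .
\]

Let $G_r'$ be an independent copy of $G_r$. Apply (i), and then the
form of \eqref{compeq} already proved, conditionally on $G_r$ and
$B$:
\begin{align*}
\ln|p(\theta I)|&\le\E\ln|p(G_r+\theta I)|=\E\ln|p(G_r+B)|\\
&\le\E\ln|p(G_r+G_r')|
+m\,\E\Big[q\Big(c_q+\ln^+\big(\|B\|\sqrt{r/q}\big)\Big)\Big].
\end{align*}
By (ii), the first term on the right is at most
$\E\ln|p(\theta G_r)|+mr\ln(\sqrt2/\theta)$. Also
$q\ln(r/q)\le r$, and $\E\|W\|$ is bounded. Applying this to
$p(\cdot/\theta)$ gives
\[
c_r\le C(\theta)+\frac{\E q}{r}\max_{j\le r}c_j .
\]
By the semicircle law we can fix $\theta$ so small that
$\E q\le r/2$ for all $r\ge r_0$. Hence
$\sup_rc_r\le\max\{c_1,\dots,c_{r_0},2C(\theta)\}$. \eop

The next four lemmas are deterministic. We write $\Pi_\cE$ for the
orthogonal projection onto a subspace $\cE$. The {\it cosines}
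between two subspaces $\cE,\cF$ of equal dimension are the singular
values of $\Pi_\cE|_\cF$.

\begin{lemma}\label{plank}
Let $\cE_1,\dots,\cE_N$ be $k$-dimensional subspaces of
$\mathbb C^d$.

{\rm(a)} There is a $k$-dimensional subspace whose cosines with every
$\cE_i$ are at least $(4N)^{-1/2}$.

{\rm(b)} Let $\dim\cF=k\ge h$ and $0<\eta\le1$. Suppose that for each
$i$ at most $h$ cosines between $\cF$ and $\cE_i$ are less than
$\eta$. Then there is a $k$-dimensional subspace $\cF'$, with
$\dim(\cF\cap\cF')\ge k-h$, whose cosines with every $\cE_i$ are at
least $\eta/(12N)$.
\end{lemma}

\pf (a) Choose $\cB$ to maximize $\prod_i|\det(\Pi_{\cE_i}|_\cB)|$.
The maximum is positive, because no factor vanishes at a generic
subspace. Let $T_i$ be the projection onto $\cB$ along $\cE_i^\perp$.
Take unit vectors $x\in\cB$ and $y\perp\cB$, and put $c_i=x^*T_iy$.
In an orthonormal basis of $\cB$ containing $x$, replace $x$ by
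$(x+\zeta y)/\sqrt{1+|\zeta|^2}$. Maximality gives
\[
\prod_i|1+\zeta c_i|\le(1+|\zeta|^2)^{N/2}.
\]
Averaging the logarithm over $|\zeta|=N^{-1/2}$ gives
$\sum_i\ln^+(|c_i|/\sqrt N)\le1/2$. Thus
$\|T_i|_{\cB^\perp}\|^2\le eN$ and $\|T_i\|^2\le1+eN\le4N$. The claim
follows because $x=T_i\Pi_{\cE_i}x$ for $x\in\cB$.

(b) Put $c=(4N)^{-1/2}$. Let $\cB_i\subset\cF$ be spanned by the last
$h$ right singular vectors of $\Pi_{\cE_i}|_\cF$. Apply (a) to the
$\cB_i$, inside $\cF$, and let $\cF_0$ be the orthogonal complement
in $\cF$ of the resulting subspace. For $x\in\cF_0$ we have
$\|\Pi_{\cB_i}x\|^2\le(1-c^2)\|x\|^2$, and hence
$\|\Pi_{\cE_i}x\|\ge c\eta\|x\|$. In particular
$\cE_i\cap\cF_0^\perp$ has dimension $h$. Apply (a) to these $N$
subspaces, inside $\cF_0^\perp$, to get $\cF_1$, and put
$\cF'=\cF_0\oplus\cF_1$. For $x=x_0+x_1\in\cF'$,
\[
\|\Pi_{\cE_i}x\|\ge c\|x_1\|,\qquad
\|\Pi_{\cE_i}x\|\ge c\eta\|x_0\|-\|x_1\| .
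\]
Together these give $\|x\|\le3\|\Pi_{\cE_i}x\|/(c^2\eta)$. \eop

\begin{lemma}\label{cone}
Let $D$ be a $d_1\times d_2$ matrix and $M_1,\dots,M_N$ be
$d_2\times d_1$ matrices. Let $9h\le k<\min(d_1,d_2)-2h$ and
$e^H\ge24N$. Suppose that each $M\in\{D,M_1,\dots,M_N\}$ has
$s_k(M)>0$ and
\begin{equation}\label{spread}
s_{k-2h}(M)\ge e^{10H}s_k(M),\qquad
s_{k+2h+1}(M)\le e^{-10H}s_k(M).
\end{equation}
Suppose also that, for each $i$,
\begin{equation}\label{additive}
\min\{\Phi_k(DM_i),\Phi_k(M_iD)\}
>\Phi_k(D)+\Phi_k(M_i)-hH+\max(d_1,d_2).
\end{equation}
Then there is $D'$, with $\|D'\|\le\|D\|$ and $\rank(D'-D)\le34h$,
such that for every finite sequence $i_1,\dots,i_q$,
\[
\Psi_k(D'M_{i_1}\cdots D'M_{i_q})\ge
\sum_{l=1}^q\big(\Phi_k(D)+\Phi_k(M_{i_l})-5Hk\big).
\]
\end{lemma}

\pf Fix singular value decompositions. Let $\In(M)$ and $\Out(M)$ be
the spans of the first $k$ right and left singular vectors of $M$.

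\smallskip\noindent{\it Step 1.} Let $(M,M')$ be $(D,M_i)$ or
$(M_i,D)$. We show that at most $7h$ cosines between $\In(M)$ and
$\Out(M')$ are less than $e^{-H}$.

Suppose not. The nonzero singular values of $MM'$ are those of
$\Sigma O\Sigma'$, where $\Sigma,\Sigma'$ are the diagonal matrices
of singular values, padded with zeros, and $O$ is unitary. With
$[k]=\{1,\dots,k\}$, the cosines are the singular values of
$O_{[k][k]}$. The entries of $\wedge^k(\Sigma O\Sigma')$ are
\[
\det O_{IJ}\prod_{j\in I}s_j(M)\prod_{j\in J}s_j(M'),
\qquad |I|=|J|=k .
\]
If $|I\setminus[k]|\ge3h$, then $I$ has at least $h$ elements larger
than $k+2h$. By \eqref{spread}, the entry is then at most
$\exp(\Phi_k(M)+\Phi_k(M')-hH)$ in modulus. The same applies to $J$.
In the remaining case $O_{IJ}$, suitably reordered, differs from
$O_{[k][k]}$ by a matrix of rank less than $6h$. So it has at least
$h$ singular values below $e^{-H}$, and the same bound holds. The
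order of $\wedge^k(\Sigma O\Sigma')$ is at most $2^{\max(d_1,d_2)}$,
and we contradict \eqref{additive}.

\smallskip\noindent{\it Step 2.} By Lemma~\ref{plank}(b) there is
$\cF$, with $\dim(\cF\cap\Out(D))\ge k-7h$, whose cosines with every
$\In(M_i)$ are at least $e^{-2H}$. Let $T_i$ be the projection onto
$\cF$ along $\In(M_i)^\perp$. Then $\|I-T_i\|=\|T_i\|\le e^{2H}$, and
\begin{equation}\label{split}
\|M_ix\|\ge e^{-2H}s_k(M_i)\|x\|\ \ (x\in\cF),\qquad
\|M_i(I-T_i)\|\le e^{2H}s_k(M_i).
\end{equation}
Moreover, $M_i$ expands $k$-dimensional volume on $\cF$ by a factor
of at least $\exp(\Phi_k(M_i)-2Hk)$.

Let $x$ lie in the span of the first $k-2h$ right singular vectors of
$M_i$. By \eqref{spread} and \eqref{split},
$\|M_iT_ix-M_ix\|\le e^{-8H}\|M_ix\|$. By Step 1, on a subspace of
such $x$ of dimension at least $k-9h$ we also have
$\|\Pi_{\In(D)}M_ix\|\ge e^{-H}\|M_ix\|$. Hence at most $9h$ cosines
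between $M_i\cF$ and $\In(D)$ are less than $e^{-H}/2$. A second use
of Lemma~\ref{plank}(b) gives $\cG$, with
$\dim(\cG\cap\In(D))\ge k-9h$, whose cosines with every $M_i\cF$ are
at least $e^{-2H}$.

Choose unitary matrices with $Q_1\cG=\In(D)$ and $Q_2\Out(D)=\cF$,
such that $\rank(Q_1-I)\le18h$ and $\rank(Q_2-I)\le14h$. Let $D_0$ be
$D$ with $s_{k+1},\dots,s_{k+2h}$ replaced by zero, and put
$D'=Q_2D_0Q_1$. The norm and rank bounds hold. The matrix $D'$ maps
$\cG$ onto $\cF$ with singular values $s_1(D),\dots,s_k(D)$. It maps
$\cG^\perp$ into $\cF^\perp$ with norm at most $e^{-10H}s_k(D)$.

\smallskip\noindent{\it Step 3.} Consider the graphs
$\{x+Kx:x\in\cF\}$ of linear maps $K:\cF\to\cF^\perp$ with
$\|K\|\le e^{-7H}$. Write $x+Kx=x_1+x_2$, where $x_1=x+T_iKx\in\cF$
and $x_2=(I-T_i)Kx$. Then $\|x_1\|\ge\|x\|/2$, and \eqref{split}
gives $\|M_ix_2\|\le\frac12e^{-2H}\|M_ix_1\|$. Therefore
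\begin{equation}\label{coneeq}
\|\Pi_\cG M_i(x+Kx)\|\ge\tfrac12e^{-2H}\|M_ix_1\|,\qquad
\|M_i(x+Kx)\|\le2\|M_ix_1\| .
\end{equation}
So $M_i$ maps the graph to a graph over $\cG$ of slope at most
$4e^{2H}$. Then $D'$ maps this to a graph over $\cF$ of slope at most
$4e^{-8H}\le e^{-7H}$. Thus every $D'M_i$ preserves our family of
graphs.

Parametrize the graphs by their projections onto $\cF$. By
\eqref{coneeq} and Step 2, the map of $\cF$ induced by $D'M_i$ has a
determinant of modulus at least
\[
e^{\Phi_k(D)}\big(\tfrac12e^{-2H}\big)^k
e^{\Phi_k(M_i)-2Hk}\,2^{-k}\ge e^{\Phi_k(D)+\Phi_k(M_i)-5Hk}.
\]
These determinants multiply along products. Starting from $\cF$
itself, we get a lower bound for $\Phi_k$ of every power of
$D'M_{i_1}\cdots D'M_{i_q}$. Gelfand's formula completes the proof.
\eop

We shall replace $D$ by $D'$ at the occurrences of one long block. To
do so we must locate those occurrences with few operations.

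Code the letters by the integers $1,\dots,|\cA|$. Given a word $w$ of
length $m$, index its positions by $\mathbb Z/m\mathbb Z$. Let $S$ be
the $m\times m$ cyclic shift, $S_{j,j+1}=1$. Let $P_u$ be the
diagonal projection onto the positions at which $u$ starts in the
periodic word $www\cdots$. A {\it formula} is a tree of sums,
products and inverses. Its leaves are $S$, the matrices $P_a$ for
$a\in\cA$, and scalars in $\mathbb Z[\xi]$. All inverses must exist
over $\mathbb Q(\xi)$. The {\it size} of a formula is its number of
nodes. Its {\it height} is the largest sum of absolute values of the
coefficients of a scalar leaf. It {\it represents} the matrix $T$ if
its value $T(\xi)$ has no pole at $0$ and $T(0)=T$.

Representations can be substituted into one another. Suppose that a
formula uses an extra leaf $T'$, which is represented by $T'(\xi)$.
Replace that leaf by $T'(\xi^q)$. For large $q$ the represented
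matrix does not change, since the three operations are continuous in
the $\xi$-adic topology. The exponent $q$ affects neither size nor
height.

\begin{lemma}\label{marker}
Assume {\rm(R)} and let $\varepsilon>0$. There are arbitrarily long
blocks $v$ of $\omega$, each with a prefix $A$ of length
$|A|\ge|v|/3$, such that:

{\rm(a)} in any word, distinct occurrences of $v$ start at least
$|A|$ apart;

{\rm(b)} for every word $w$, the matrix $P_vS^{|A|}$ is represented
by a formula of size at most $|v|^\varepsilon$ and height at most
$|\cA||v|$.
\end{lemma}

\pf {\it Step 1.} Let $p\ge1$. Call $B$ a {\it $p$-return word} of
$u$ if $Bu$ begins with $u$, and $|B|$ is the least positive multiple
of $p$ that is the offset of an occurrence of $u$ in $Bu$. We
represent $P_{Bu}$ and $P_{Bu}S^{|B|}$ in terms of $P_u$.

Put $P=P_u$, $Q=I-P$ and $\Lambda=\sum_aaP_a$, and define
\begin{align*}
J&=P(I-\xi S^pQ)^{-1}\xi S^pP,\\
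J_1&=P(I-\xi^{p+1}S^pQ)^{-1}
\Big(\sum_{i=0}^{p-1}\xi^{i+1}S^i\Lambda S^{p-i}\Big)
(I-\xi QS^p)^{-1}P .
\end{align*}
For an occurrence $j$ of $u$, let $l\ge1$ be least such that $j+pl$
is an occurrence. The map $j\mapsto j+pl$ is the first return map of
a rotation of $\mathbb Z/m\mathbb Z$, so it permutes the occurrences.
Expand the inverses in geometric series. Row $j$ of $J$ has the
single nonzero entry $\xi^l$, in column $j+pl$. Row $j$ of $J_1$ has
the single nonzero entry $\xi^l\sum_{i<pl}w_{j+i}\xi^i$, in the same
column. Hence $J_1J^{\mathsf T}$ is diagonal, with the entry
\[
\xi^{2l}\sum_{i=0}^{pl-1}w_{j+i}\xi^i
\]
at an occurrence $j$, and zero elsewhere. This polynomial determines
$w_j\cdots w_{j+pl-1}$. Let $c_B(\xi)$ be the polynomial that
corresponds to $B$; its coefficients sum to at most $|\cA||B|$. For
large $q$,
\[
\xi^q\big(J_1J^{\mathsf T}-c_B(\xi)I+\xi^qI\big)^{-1}
\]
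represents $P_{Bu}$. Also $P_{Bu}S^{|B|}=\xi^{-|B|/p}P_{Bu}J$. Note
that $J^{\mathsf T}$ is given by a formula, since
$S^{\mathsf T}=S^{-1}$, and that $P_u$ was used a bounded number of
times. So a representation of $P_u$ of size $s$ yields
representations of both matrices of size at most $C(s+p^2)$, where
$C$ depends only on $|\cA|$.

\smallskip\noindent{\it Step 2.} We need two facts about $\omega$.

First, for any $p$, each occurrence of a block $u$ is followed by
another at a distance divisible by $p$. To see this, read $\omega$
from the given occurrence. Choose $g_1,g_2,\dots>0$ successively so
that the prefix of length $g_1+\dots+g_{i-1}+|u|$ occurs again at
offset $g_i$. Every sum of distinct $g_i$ is then an offset of $u$,
and some such sum is divisible by $p$.

Second, every block $u$ has a return word longer than $|u|/2$.
Otherwise $u$ has a period $g\le|u|/2$, and from some point on any
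$g+1$ consecutive letters of $\omega$ lie in one occurrence of $u$.
Then $\omega$ would be eventually periodic.

\smallskip\noindent{\it Step 3.} Fix a large integer $\Gamma$. We
construct blocks $v_i$ whose least period is at least $|v_i|/3$,
starting with a single letter $v_0$.

Take an occurrence of $v_i$. At most $3\Gamma$ further occurrences
start within the next $\Gamma|v_i|$ positions, and the product of
their offsets is at most $(\Gamma|v_i|)^{3\Gamma}$. Since
$\operatorname{lcm}(1,\dots,p)\ge2^{p-1}$, some
$p\le C\Gamma\ln(\Gamma|v_i|)$ divides none of these offsets. By Step
2 a $p$-return word $B$ of $v_i$ starts at this occurrence, and
$u=Bv_i$ has length more than $\Gamma|v_i|$. Let $A$ be a return word
of $u$ with $|A|>|u|/2$, and put $v_{i+1}=Au$. This block contains
$u$ only as a prefix and as a suffix. So its least period is at least
$|A|\ge|v_{i+1}|/3$, which gives (a).

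Apply Step 1 twice, the second time with $p=1$. The sizes $\sigma_i$
of the resulting formulas satisfy
\[
\sigma_{i+1}\le C_3\sigma_i+C_3\Gamma^2\ln^2(\Gamma|v_i|),
\]
with $C_3\ge1$ independent of $\Gamma$. Hence
$\sigma_i\le C(\Gamma)(2C_3)^i\ln^2(2|v_i|)$, while
$|v_i|\ge\Gamma^i$. If $\Gamma^{\varepsilon/2}\ge2C_3$, then (b)
holds for all large $i$. \eop

The next lemma turns a change at the occurrences of $v$ into a change
of the individual matrices. Each node of the formula costs a few
extra coordinates.

\begin{lemma}\label{simulate}
Let $v,A$ be as in Lemma~\ref{marker}, with $|v|\ge2$ and
$\varepsilon<1$, and let $s=\lfloor|v|^\varepsilon\rfloor$. Let $w$
be a closed path of length $m>|v|$ that contains $v$. Let $X'_a$,
$a\in\cA$, be matrices of compatible sizes with $\|X_a'\|\le C_1$.
Let $\Delta$ have the size of $X_A'$, with $\rank\Delta\le r$ and
$\|\Delta\|\le2C_1^{|A|}$. Read $w$ cyclically from an occurrence of
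$v$, and let $\tilde X$ be the corresponding product, with
$X_A'+\Delta$ in place of $X_A'$ at the start of every occurrence of
$v$.

Put $R=2sr$ and let $\tau\in\mathbb R$. Then there are
$\beta\in\mathbb C$ with $|\beta|=e^{-\tau}$, and matrices $Y_a$ with
$R$ more rows and columns than $X_a'$, such that
\[
\rank(Y_a-X_a'\oplus0)\le3R,\qquad\|Y_a\|\le C|v|,
\]
and, for every $k$,
\[
\ln|\det(I-\beta^mY_w)|\ge\Psi_k(\tilde X)-km\tau-CRm\ln|v| .
\]
Here $C$ depends only on $C_1$, $\tau$ and $|\cA|$.
\end{lemma}

\pf By Jensen's formula we can choose the argument of $\beta$ so that
\begin{equation}\label{jensen}
\ln|\det(I-\beta^m\tilde X)|\ge\sum_j\ln^+|\beta^mz_j(\tilde X)|
\ge\Psi_k(\tilde X)-km\tau .
\end{equation}

Let $\mathbf M$ be the cyclic block matrix with identity blocks on
the diagonal and $-\beta X'_{w_j}$ in position $(j,j+1)$. Write
$\beta^{|A|}\Delta=\zeta_0UV^*$, where $U,V$ have $r$ columns and
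norm at most one, and $|\zeta_0|\le e^{C|A|}$. Let $\mathbf U$ be
block diagonal, with $j$th block $U$ if $w_j^-$ is the initial vertex
of $A$, and zero otherwise. Define $\mathbf V$ likewise from $V$ and
the final vertex of $A$. With $T=P_vS^{|A|}$, put
\[
g(\zeta)=\det\big(\mathbf M-\zeta\mathbf U(T\otimes I_r)\mathbf V^*\big).
\]
By Lemma~\ref{marker}(a), the marked copies of $A$ are disjoint.
Block elimination therefore gives
$g(\zeta_0)=\det(I-\beta^m\tilde X)$. Also
$\deg g\le r\rank T\le rm/|A|$. Since
$|g(\zeta_0)|\le\max(1,|\zeta_0|)^{\deg g}\max_{|\zeta|=1}|g(\zeta)|$,
we can fix $\zeta$ with $|\zeta|=1$ and
\begin{equation}\label{bern}
|g(\zeta)|\ge e^{-Crm}|\det(I-\beta^m\tilde X)| .
\end{equation}

Next we linearize the formula that represents $T$. Its value can be
written as $T(\xi)=e^{\mathsf T}L(\xi)^{-1}f$. Here $L$ is a
$2s\times2s$ array of $m\times m$ blocks, invertible over
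$\mathbb Q(\xi)$, in which each block is $0$, $\pm I$ or minus a
leaf. The block vectors $e,f$ have entries $0$ and $I$. This follows
by induction on the tree. For a leaf $x$, a sum, a product and an
inverse, use respectively
\[
\begin{pmatrix}I&-x\\0&I\end{pmatrix},\quad
\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix},\quad
\begin{pmatrix}L_1&-f_1e_2^{\mathsf T}\\0&L_2\end{pmatrix},\quad
\begin{pmatrix}L_1&-f_1\\e_1^{\mathsf T}&0\end{pmatrix},
\]
and pad with identity blocks at the end. Now set
\[
\mathbf N(\xi)=\begin{pmatrix}
\mathbf M&\zeta\mathbf U(e^{\mathsf T}\otimes I_r)\\
(f\otimes I_r)\mathbf V^*&L(\xi)\otimes I_r\end{pmatrix}.
\]
By Schur's formula,
\[
\det\mathbf N(\xi)=(\det L(\xi))^r
\det\big(\mathbf M-\zeta\mathbf U(T(\xi)\otimes I_r)\mathbf V^*\big).
\]
The polynomial $\det L$ is nonzero and has integer coefficients. So
the lowest coefficient of the polynomial $\det\mathbf N$ is a nonzero
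integer multiple of $g(\zeta)$. By Cauchy's inequality we can fix
$\xi$ with $|\xi|=1$ and $|\det\mathbf N(\xi)|\ge|g(\zeta)|$.

Put $K=2|\cA||v|^2$ and add $\eta I$ to the lower right block of
$\mathbf N$. By the maximum principle, some $\eta$ with $|\eta|=3K^2$
does not decrease $|\det\mathbf N|$. Group the coordinates by their
position $j$. Every leaf other than $S$ is diagonal, and its $j$th
entry depends only on $w_j$. So the resulting matrix is cyclic block
bidiagonal, with $E_{w_j}$ in position $(j,j)$ and $-Z_{w_j}$ in
position $(j,j+1)$, where
\[
E_a=\begin{pmatrix}I&U_a\\V_a&L_a+\eta I_R\end{pmatrix},\qquad
Z_a=\begin{pmatrix}\beta X_a'&0\\0&Z\end{pmatrix}.
\]
The matrices $U_a,V_a,L_a$ have norm at most $K$, and $\|Z\|\le2s$.
The singular values of $L_a+\eta I_R-V_aU_a$ lie in $[K^2,5K^2]$.
Hence
\[
|\det E_a|\le(5K^2)^R,\qquad\|E_a^{-1}\|\le5,\qquad
\rank(E_a^{-1}-I)\le2R .
\]
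The matrices $Y_a=\beta^{-1}E_a^{-1}Z_a$ thus satisfy the rank and
norm bounds, and
\[
|g(\zeta)|\le|\det(I-\beta^mY_w)|\prod_j|\det E_{w_j}|
\le(5K^2)^{Rm}|\det(I-\beta^mY_w)| .
\]
Combine this with \eqref{jensen} and \eqref{bern}. \eop

\noindent{\it Proof of Theorem~\ref{esd}.} By passing to
subsequences, we may assume that the letter frequencies of $w$
converge. Then $\varphi_w/m$ converges uniformly to a strictly
concave function $\varphi$, with $\varphi'(t)=\ln F(1-t)$. For
$\tau\in\mathbb R$ define
\[
\cL_n(\tau)=\frac1n\sum_{j=1}^n\Big(\frac{\ln|z_j|}m-\tau\Big)_+
=\max_{0\le k\le n}\Big(\frac{\Psi_k(X_w)}{nm}-\frac kn\tau\Big).
\]
Define $\cL_n^s$ in the same way from the singular values, and put
\[
\cL(\tau)=\int_0^1(\varphi'(t)-\tau)_+\,dt
=\sup_{0<t<1}\{\varphi(t)-t\tau\}.
\]
We have $0\le\cL_n\le\cL_n^s\le|\tau|+\ln^+\max_a\|X_a\|$, so these
variables are uniformly integrable.

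\smallskip\noindent{\it Step 1: the upper bound.} Fix $\ell$, and cut
$w$ into paths with lengths between $\ell$ and $2\ell$. Only finitely
many different paths arise. By subadditivity and Lemma~\ref{short}
with $R=0$, for each $t<1$ we have, with probability tending to one,
\begin{equation}\label{upper}
\Phi_k(X_w)\le n\varphi_w(k/n)+C_0nm/\ell\quad\mbox{for all }k\le tn .
\end{equation}
When $\max_a\|X_a\|\le C_1$, the remaining singular values contribute
at most $(1-t+1/n)(|\tau|+\ln C_1)$ to $\cL_n^s$. Since $\ell$ and
$t$ are arbitrary,
\begin{equation}\label{upperL}
\E\big(\cL_n^s(\tau)-\cL(\tau)\big)_+\to0 .
\end{equation}

\smallskip\noindent{\it Step 2: the parameters.} Fix $t\in(0,1)$ and
$\tau$. Choose $\kappa'$ with $\max(\kappa,1/2)<\kappa'<1$, and put
$\varepsilon=(1-\kappa')/2$. Take a long block $v$ with prefix $A$
from Lemma~\ref{marker}; it stays fixed as $n\to\infty$. Write
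$A=A_1A_2A_3$, where each part has length at least
$\ell=\lfloor|A|/3\rfloor$. Set
\begin{gather*}
H=\ell^{\kappa'},\qquad\delta=\frac{40H}{\alpha_*\ell},\qquad
h=\lceil\delta n\rceil,\qquad k=\lceil tn\rceil,\\
r=34h,\qquad s=\lfloor|v|^\varepsilon\rfloor,\qquad R=2sr,\qquad
\rho=68s\delta .
\end{gather*}
Then $R/n\to\rho$. As $|v|\to\infty$ we have $\ell\asymp|v|$ and
$\rho\asymp|v|^{-\varepsilon}$, and also
\begin{equation}\label{orders}
H/\ell\to0,\qquad\delta H\to\infty,\qquad H/|v|^\kappa\to\infty .
\end{equation}
Take $|v|$ so large that $10\delta<t$ and $t+3\delta+5\rho<1$. Let
$X_a'$ be the corners of Lemma~\ref{short} for this $R$.

Mark the copy of $A_2$ in each occurrence of $v$ in the cyclic word
$w$. Let $c_1,\dots,c_N$ be the distinct paths that lie between
consecutive marked copies. Each has length at least $\ell$. All but
at most $2b+3$ occurrences of $v$ lie in the part of $w$ that is a
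block of $\omega$. By (R),
\[
N\le\exp(C|v|^\kappa)+2b+4 .
\]
Since $v$ has finitely many return words, the gaps between its
occurrences in $\omega$ are bounded. So $w$ contains $v$ for large
$n$, and $|A_2|+|c_i|\le L_v$ for a constant $L_v$ independent of
$n$.

Let $\Omega_n$ be the event that $\max_a\|X_a\|\le C_1$ and that
\eqref{shorteq} holds for all paths of length at most $L_v$ and all
indices up to $(t+3\delta)n$. Then $\mathbb P(\Omega_n)\to1$.

\smallskip\noindent{\it Step 3: the changed product.} On $\Omega_n$
we apply Lemma~\ref{cone} to $D=X'_{A_2}$ and $M_i=X'_{c_i}$. For
each of these matrices, \eqref{shorteq} and
$\varphi_u''\le-\alpha_*\ell/2$ give
\[
\ln\frac{s_{k-2h}}{s_k}\ge
\frac{2\Phi_{k-h}-\Phi_{k-2h}-\Phi_k}{h}
\ge\frac{\alpha_*\ell h}{2n}-\frac{4C_0n}{h}
\ge20H-\frac{4C_0}\delta .
\]
The second difference centered at $k+h$ gives the same bound for
$\ln(s_k/s_{k+2h+1})$. By \eqref{orders}, condition \eqref{spread}
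holds when $|v|$ is large. Since $\varphi_u$ is additive in $u$, both
$\Phi_k(DM_i)$ and $\Phi_k(M_iD)$ are at least
$\Phi_k(D)+\Phi_k(M_i)-3C_0n$. As $hH\ge\delta Hn$, condition
\eqref{additive} also holds when $|v|$ is large, and so does
$e^H\ge24N$.

Let $D'$ be the matrix from Lemma~\ref{cone}, and put
$\Delta=X'_{A_1}(D'-D)X'_{A_3}$. It satisfies the hypotheses of
Lemma~\ref{simulate}. The matrix $\tilde X$ of that lemma is a cyclic
rotation of a product of matrices $D'M_i$, so the two have the same
nonzero eigenvalues. The path $w$ has been cut into at most $m/\ell$
pieces. Lemma~\ref{cone} and \eqref{shorteq} give
\begin{equation}\label{changed}
\frac{\Psi_k(\tilde X)}{nm}\ge
\frac{\varphi_w(\rho+k/n)-\varphi_w(\rho)}m-\frac{C_0+5H}\ell .
\end{equation}

\smallskip\noindent{\it Step 4: removing the change.} Fix a
realization of $(X_a)$ in $\Omega_n$, and take $\beta$ and $(Y_a)$
from Lemma~\ref{simulate}. The matrix $Y_a$ has the size of $X_a$,
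and $Y_a-X_a$ has rank at most $5R$ and norm at most $C|v|$.

Let $m_a$ be the number of occurrences of $a$ in $w$. The polynomial
$\det(I-\beta^mX_w)$ is the determinant of a cyclic block matrix in
which $X_a$ appears $m_a$ times. So, as a function of $X_a$, it
belongs to $\mathcal P_{m_a}$. Let $(G_a)$ be an independent copy of
$(X_a)$, and define $\hat X_a$ by
\[
X_a+\sqrt\rho\,G_a=\sqrt{1+\rho}\,\hat X_a .
\]
Apply Lemma~\ref{compare} to one letter at a time, with rank bound
$5R$ and noise $\sqrt\rho\,G_a$. The argument of $\ln^+$ in
\eqref{compeq} is at most $C|v|/\rho\le C|v|^2$. Since $\sum_am_a=m$,
\[
\ln|\det(I-\beta^mY_w)|\le
\E_G\ln\big|\det\big(I-\beta^m(1+\rho)^{m/2}\hat X_w\big)\big|
+CRm\ln|v| .
\]
Let $\hat\cL_n$ be $\cL_n$ computed from $(\hat X_a)$. The inequality
$\ln|1-x|\le\ln2+\ln^+|x|$ bounds the logarithm under the expectation
by $nm(\hat\cL_n(\tau)+\rho/2)+n\ln2$. Together with
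Lemma~\ref{simulate} and \eqref{changed}, this shows that on
$\Omega_n$,
\[
\E_G\hat\cL_n(\tau)\ge\varphi(t+\rho)-\varphi(\rho)-t\tau
-\frac{C_0+5H}\ell-C\rho\ln|v|-o(1).
\]
The term $o(1)$ is deterministic, and $C$ does not depend on $v$.

The family $(\hat X_a)$ has the law of $(X_a)$, and $\hat\cL_n\ge0$.
Take expectations, let $n\to\infty$, and then let $|v|\to\infty$. We
obtain $\liminf_n\E\cL_n(\tau)\ge\varphi(t)-t\tau$. Since $t$ is
arbitrary,
\begin{equation}\label{lowerL}
\liminf_{n\to\infty}\E\cL_n(\tau)\ge\cL(\tau).
\end{equation}

\smallskip\noindent{\it Step 5: conclusion.} By \eqref{upperL},
\eqref{lowerL} and $\cL_n\le\cL_n^s$, both $\cL_n(\tau)$ and
$\cL_n^s(\tau)$ converge to $\cL(\tau)$ in $L^1$, for every $\tau$.
These functions are convex in $\tau$, and $\cL$ is differentiable. So
their right derivatives converge in probability. These derivatives
are $-\nu_n((e^\tau,\infty))$ and $-\nu_n^s((e^\tau,\infty))$, while
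$-\cL'(\tau)$ is the Lebesgue measure of $\{x:F(x)>e^\tau\}$. This
proves the statements on $\nu_n$ and $\nu_n^s$.

Finally, multiplying one $X_a$ by $e^{i\theta}$ preserves the law of
the family and multiplies $X_w$ by $e^{im_a\theta}$. Hence
$\E\hat\mu_n$ is rotation invariant. Its radial part is $\E\nu_n$,
which gives the stated limit. \eop

\noindent{\it Proof of Theorem~\ref{lyap}.} Put
$\varphi=\sum_a\pi_a\varphi_a$ and $k=\lceil tn\rceil$. For fixed $n$
and $\pi\otimes\mathbb P$-almost every pair $(y,X)$, we have
$s_k(X_{y_1\cdots y_m})^{1/m}\to e^{\lambda_k}$, and the letter
frequencies of $y_1\cdots y_m$ tend to $(\pi_a)$. By Fubini's theorem
there is a deterministic block $u=u^{(n)}$ of $\omega$, of length
$m\ge n$, whose letter frequencies are within $1/n$ of $(\pi_a)$ and
for which
\begin{equation}\label{approx}
\mathbb P\big(|s_k(X_u)^{1/m}-e^{\lambda_k}|>1/n\big)\le1/n .
\end{equation}

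The graph is strongly connected, so $u$ extends to an admissible path
$w$, with $b$ equal to the number of vertices. Theorem~\ref{esd} and
the bound on the norms give
$\Phi_{\lceil xn\rceil}(X_w)/(nm)\to\varphi(x)$ in probability for
each $x\in(0,1)$. With probability tending to one,
$\Phi_j(X_u)\ge\Phi_j(X_w)-2bn\ln C_1$ for all $j\le n$. The upper
bound \eqref{upper} holds for $u$ as well, by the same argument.
Hence $\Phi_{\lceil xn\rceil}(X_u)/(nm)\to\varphi(x)$ in probability.
Since $\Phi_j$ is concave in $j$ and $\varphi$ is differentiable,
$m^{-1}\ln s_k(X_u)\to\varphi'(t)$ in probability. Together with
\eqref{approx}, this proves the theorem. \eop

\end{document}
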